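# One Spare Arm Suffices: The Minimax Regret of Adversarial Blocking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a blocking bandit with $K$ arms and a common blocking time $d$, no arm may be played twice within $d$ consecutive steps. For every $2\le d<K$, we determine up to logarithmic factors the minimax expected regret against $d$-periodic policies when the adversary is oblivious. With bandit feedback and horizon $T\ge dK$, the rate is $d^{1/3}T^{2/3}+\sqrt{dKT}$. Its first term does not depend on $K$, and the rate holds even for $K=d+1$, where the previous upper bound was of order $dT^{2/3}$. With full information and $T\ge d$, the rate is $\sqrt{dT}+\min\{T,d^2/(K-d)\}$, so a shortage of spare arms has only an additive cost. Our main tool is a theorem on exploring an arbitrary fractional matching by a schedule that respects the blocking constraint. The full information algorithm runs in polynomial time. We make no such claim for the bandit algorithm.

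**Keywords:** Regret minimization, blocking bandits, bipartite matchings, maximum entropy.

## 1. Introduction

In many sequential decision problems, an action ties up the resource it uses. A server that accepts a job, for instance, cannot accept another one immediately. Blocking bandits (Basu et al., 2019) model this by withdrawing each arm for some time after it is played.

Cesa-Bianchi et al. (2026) studied the adversarial problem with $K$ arms and a common blocking time $d$. They showed that the best dynamic policy is too strong a comparator, and that the minimax regret against $d$-periodic policies grows as $T^{2/3}$. With $k=\min\{d,K-d\}$, their bounds place this regret between
$$\widetilde\Omega\big(d^{1/3}T^{2/3}+\sqrt{dKT}\big)\qquad\text{and}\qquad\mathcal O\big((d^2K/k)^{1/3}T^{2/3}\big).$$
For full information they obtained $\widetilde{\mathcal O}(d^{7/4}\sqrt{T/k})$. They left the dependence on $K$ and $d$ open in both models.

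The problem is most constrained when the system runs close to capacity. If $K=d+1$, only two arms are available at each step after the first period. Passing from one periodic schedule to another can then take order $d^2$ steps, and the bandit upper bound above becomes $dT^{2/3}$.

Our main result is that the lower bound is the right one. For all $2\le d<K$ and $T\ge dK$, the minimax expected regret against an oblivious adversary is
$$\widetilde\Theta\big(d^{1/3}T^{2/3}+\sqrt{dKT}\big).$$
A learner with one spare arm therefore does as well, up to logarithmic factors, as a learner with $d$ of them. The result also separates blocking from switching costs, where the $T^{2/3}$ term carries a factor $K^{1/3}$ (Dekel et al., 2014). Our bandit algorithm optimizes over exponentially many schedules, and we do not give an efficient implementation.

We also settle the full information problem. For $T\ge d$ its minimax regret is $\widetilde\Theta(\sqrt{dT}+\min\{T,d^2/(K-d)\})$, and a polynomial-time algorithm attains it. At $K=d+1$ this lowers the coefficient of $\sqrt T$ from $d^{7/4}$ to $d^{1/2}$.

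Appendix A discusses further related work and the origins of our tools.

**Technical challenges.** A period of $d$ steps is a matching of slots to arms. Between consecutive periods an arm may move to a later slot, but not to an earlier one. Consider a Gibbs sampler that updates the slots from left to right, exchanging arms with a small buffer. One sweep can change almost every slot while moving few arms backward, so it can be played cheaply with one spare arm.

Two difficulties remain. First, the sampler could be stuck, because the rest of a matching may determine the arms of the buffer. We rule this out by an entropy inequality for maximum-entropy matchings. Second, our schedules cannot observe every slot–arm pair as often as the entropic regularizer requires. We introduce a regularizer whose variance term asks only for the observations that they can supply.

## 2. Problem Setting

Let $2\le d<K$ and $T\ge d$ be known. An oblivious adversary fixes a loss in $[0,1]$ for every arm and step. The learner plays exactly one arm per step, and any $d$ consecutive arms must be distinct. After each step it observes the loss of its arm (bandit feedback) or the losses of all arms (full information).

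We divide time into $N=\lceil T/d\rceil$ periods of $d$ *slots*, padding with zero losses. An *edge* is a pair $e=(s,a)\in[d]\times[K]$, and the losses of period $n\in\{0,\dots,N-1\}$ form a matrix $\ell_n$. The arms played in a period form an injective map $V:[d]\to[K]$, called a *matching*, which we identify with its incidence matrix. Let $\mathcal M$ be the set of matchings.

An arm *moves backward* from $V$ to $V'$ if it equals $V(s)=V'(s')$ with $s'<s$. A sequence of matchings obeys the blocking constraint exactly when no arm moves backward between consecutive matchings. We call such a sequence *feasible*. Periodic policies are the constant sequences, so the regret is
$$R_T=\mathbb E\sum_n\langle\ell_n,V_n\rangle-\min_{V\in\mathcal M}\sum_n\langle\ell_n,V\rangle .$$

For a nonnegative matrix $x$, we write $x(s)$, $x(a)$, $x(F)$ and $|x|$ for its sum over slot $s$, arm $a$, an edge set $F$, and all edges. The convex hull of $\mathcal M$ is $\mathcal X=\{x\ge0:x(s)=1,\ x(a)\le1\}$. Let $\mathcal X^\circ=(1-1/T)\mathcal X+\mathbf 1/(KT)$, whose points have all entries at least $1/(KT)$. We set $\Lambda=\ln(KT)$. All constants are absolute, and tildes hide powers of $\Lambda$.

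## 3. Lower Bounds

For bandit feedback we use the known bound. We quote it up to a logarithmic factor, which it inherits from Dekel et al. (2014).

**Theorem 1 (Cesa-Bianchi et al., 2026, Corollaries 7 and 9)** *If $T\ge dK$, every strategy with bandit feedback has worst-case regret $\widetilde\Omega(d^{1/3}T^{2/3}+\sqrt{dKT})$.*

With full information, the time needed to reach the optimal matching gives a separate term.

**Theorem 2** *If $T\ge d$, every strategy with full information has worst-case regret $\Omega(\sqrt{dT}+\min\{T,d^2/(K-d)\})$.*

**Proof** Let all losses be independent fair bits, so that the learner loses $T/2$ in expectation. For each $j\le d/2$, the comparator can choose the better assignment of arms $2j-1,2j$ to slots $2j-1,2j$. Each choice gains $\Omega(\sqrt{T/d})$ in expectation, which gives the first term.

For the second term we may assume $K-d\le d/128$ and $T\ge2d$, since otherwise it is $\mathcal O(d)$. Draw $V^\star$ uniformly from $\mathcal M$. All losses are $0$ in the first period. Afterwards they are $0$ on $V^\star$ and $1$ elsewhere. Let $T_0=\min\{T,\lfloor d^2/(64(K-d))\rfloor\}\ge2d$.

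Call an arm *idle* at step $t>d$ if it is not played in steps $t-d+1,\dots,t$. Exactly $K-d$ arms are idle at each step. Hence at most $d/8$ arms are idle for $d/8$ or more steps up to time $T_0$. If an arm is played in slot $s$ and later in slot $s'$, its idle time in between is congruent to $s'-s$ modulo $d$.

Suppose that $V^\star(s')$ is played in slot $s'$ during $(d,T_0]$ and is not one of these $d/8$ arms. Then in the first period it was either unused or in a slot $s$ with $(s'-s)\bmod d<d/8$. The first period is independent of $V^\star$, so this has probability at most $(K-d+d/8+1)/K\le1/4$. In expectation, at least $d/2$ slots therefore never receive their optimal arm during $(d,T_0]$. The regret is at least $\frac d2(\lfloor T_0/d\rfloor-1)=\Omega(T_0)$. ■

## 4. Exploration under the Blocking Constraint

Fix $x\in\mathcal X^\circ$. We seek a random feasible sequence whose mean stays close to $x$ and which contains many edges. For $e=(s,a)$, define
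$$\rho_e=\sum_{b=1}^K\min\{1,x_{sb}/x_e\}\in[1,K],\qquad w_e(x)=\rho_ex_e^2 .$$
Since $\rho_ex_e\le1$, we have $\sum_ew_e(x)\le d$.

Fix an integer $B\ge C_1\Lambda^2K$, where $C_1$ is a large constant. A *tour* for $x$ is a random sequence $V_1,\dots,V_B$ such that $V_1,\dots,V_B,V_1$ is feasible and whose *error* $\sum_n\|\mathbb EV_n-x\|_1$ is at most $C_1\Lambda^2d$. We write $\pi_e$ for the probability that the tour contains $e$. The goal of this section is a tour with $\sum_ew_e(x)/\pi_e=\widetilde{\mathcal O}(d)$.

We use two lemmas, both proved in Appendix B. The first refines the transition lemma of Cesa-Bianchi et al. (2026) by controlling the mean of each intermediate matching.

**Lemma 3 (Unbiased transitions)** *Let $V,V'\in\mathcal M$.*

*(a) Suppose that at most $j$ arms move backward from $V$ to $V'$. There is a random feasible sequence $V=V_0,\dots,V_{11(2j+1)}=V'$ with*
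$$\|\mathbb EV_i-(1-\alpha_i)V-\alpha_iV'\|_1\le10,$$
*where $\alpha_i\in[0,1]$ depends only on $i$ and $j$. The left side is zero if no arm moves backward.*

*(b) Let $k=\min\{d,K-d\}$, and let $D$ be the least power of two with $D\ge16d/k$. There is a random sequence $V=V_0,\dots,V_D=V'$, feasible in both directions, with $\|\mathbb EV_i-(1-\frac iD)V-\frac iDV'\|_1=\mathcal O(k)$.*

Let $\mu$ be the distribution of maximum entropy on $\mathcal M$ with mean $x$. For $0\le z\le x$ and $\omega\in[0,1]$, a *$(z,\omega)$-resampling* of $V\sim\mu$ is defined as follows. Independently hide each edge $e$ of $V$ with probability $z_e/x_e$ and each unused arm with probability $\omega$. Let $W$ list the edges and unused arms that are not hidden. Draw $V'$ from the conditional law of $V$ given $W$.

Then $V'\sim\mu$, and $V'$ differs from $V$ only in *hidden slots*, those whose edge was hidden. Given that $s$ is hidden, both $V(s)$ and $V'(s)$ have law $\nu_s(a)=z_{sa}/z(s)$. Let $\Delta_s$ be the total variation distance between their conditional joint law and $\nu_s\otimes\nu_s$.

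**Lemma 4 (Resampling)** *Let $\delta=c_0/\Lambda$ for a small enough constant $c_0>0$. Let $0\le z\le x$ be nonzero, with all nonzero entries at least $(KT)^{-3}$ and*
$$z_{sa}\le\delta^4z(s)\,|z|/d\quad\text{for all }(s,a).\tag{1}$$
*Then for some $t\in[\frac12,1]$, the $(tz,\delta|z|/d)$-resampling satisfies $\sum_sz(s)\Delta_s\le|z|/100$.*

Call a nonempty edge set $F$ *regular* with parameters $(\theta,\rho,r)$, where $\rho,r\ge1$, if $\theta\le x_e<2\theta$ and $\rho\le\rho_e<2\rho$ on $F$, and every slot that meets $F$ has between $r$ and $2r$ edges in $F$.

**Lemma 5** *For every regular $F$ there is a tour with $\sum_{e\in F}\pi_e=\Omega\big(\rho\,x(F)^2/(\Lambda^6d)\big)$.*

**Proof** It suffices to build a feasible sequence of fixed length $\mathcal O(\Lambda^2K)$ and error $\mathcal O(\Lambda^2d)$ whose first and last matchings have law $\mu$. We then close it using Lemma 3(a) with $j=d$, and repeat the first matching to reach length $B$. Note that $\theta\rho\le1$, and set
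$$u=\frac{2d}{\delta^4r\,x(F)} .$$

Suppose first that $u>1/100$. Since $|F|\le2rd$,
$$\rho\,x(F)^2/d\le2|F|\,x(F)/d\le\min\{2|F|,\,800d/\delta^4\}.$$
So it is enough to play $\min\{|F|,d\}$ edges of $F$. Draw $V\sim\mu$. Each such edge lies in a matching that differs from $V$ in at most two slots. We move to that matching and back by Lemma 3(a). The total length and error are $\mathcal O(d)$.

From now on $u\le1/100$. Let $P=\lceil\rho/(16r)\rceil\le K$. If $P\ge2$, then $P\le\rho/(8r)$ and $x(F)\le4r\theta d\le4rd/\rho$. Hence $x(F)\le d/P$ in all cases. Starting from $V\sim\mu$, we run $P$ phases. Each consists of one *refresh* followed by $\lceil1/u\rceil$ *sweeps*.

*Refresh.* If $P=1$, the refresh does nothing and all slots are called fresh. Suppose that $P\ge2$. A slot $s$ that meets $F$ satisfies
$$\sum_{a:(s,a)\notin F}\min\{x_{sa},2\theta\}\ge\theta\rho-4r\theta\ge\tfrac34\theta\rho .$$
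On such a slot let $\bar z_e=x_e$ for $e\in F$ and $\bar z_e=q_s\min\{x_e,2\theta\}$ for $e\notin F$, where $q_s$ gives the two parts equal mass. Then $\theta\le q_s\le16r/(3\rho)\le1/P$. Let $\bar z=0$ on the other slots.

We have $|\bar z|=2x(F)$ and $\bar z_{sa}\le\bar z(s)/r$, so $u\le1$ implies (1). The refresh is the resampling given by Lemma 4 for $\bar z$. A slot is *fresh* in this phase if its old edge was hidden and not in $F$. Given the past, slots are fresh independently, each with probability at most $1/P$. The expected number of fresh slots whose new edge is in $F$ is at least
$$\tfrac12\sum_s\bar z(s)\big(\tfrac14-\Delta_s\big)\ge0.24\,x(F).\tag{2}$$

*Sweep.* Let $z=ux$ on $F$ and $z=0$ elsewhere. Then $z_{sa}\le2z(s)/r$, which is (1). Since $u\ge1/K$, Lemma 4 applies. Let $t$ be the value it provides, and let $\omega=\delta|z|/d\le u$.

Let $S$ be the set of slots whose current edge is in $F$. Draw a *buffer* $(S_0,U)$ by including each slot of $S$ in $S_0$ with probability $tu$ and each unused arm in $U$ with probability $\omega$. Then, for each $s\in S$ in increasing order, redraw $V$ from $\mu$ conditioned on the following event: the edges outside $S_0\cup\{s\}$ are unchanged, the edges at $S_0\cup\{s\}$ are in $F$, and the unused arms outside $U$ stay unused. The other unused arms form the new $U$. At the end of the sweep, discard the buffer.

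Each update keeps $S$, $S_0$ and $|U|$ fixed, so it preserves the joint law of $(V,S_0,U)$. Given $s\in S$, the update at $s$ is therefore distributed as a $(tz,\omega)$-resampling conditioned on hiding $s$. A slot outside $S_0$ changes only at its own update. Hence the expected number of slots of $S$ that end the sweep with their initial arm is at most
$$\sum_s\frac{z(s)}u\Big(u+\Delta_s+\frac2r\Big)\le0.03\,x(F),\tag{3}$$
where we used $2/r\le u$.

*Truncation.* Call an event *negligible* if its probability is at most $(KT)^{-20}$. All counts below are $\mathcal O(K^2)$, we exclude $\mathcal O(K^2)$ such events, and $x(F)\ge1/(KT)$. So these events can be absorbed in the constants.

Let $m=C\Lambda(1+d/P)$ for a large constant $C$. By a Chernoff bound, having more than $m$ fresh slots in a phase is negligible. We skip a refresh if it hides more than $1000m$ slots. We skip a sweep if $|S|>1000m$ or $|S_0|>C\Lambda(1+1000um)$. These rules depend only on quantities that the step preserves, so the matching still has law $\mu$ after every step.

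By Markov's inequality, the first rule applies with probability at most $2x(F)/(1000m)$, and $|S|>1000m$ has probability at most $x(F)/(1000m)$. Together they remove at most $0.003\,x(F)$ from (2). The remaining cause of skipping is negligible.

Say that a sweep *enters* an edge if the edge is present after the sweep and absent before it. By (2) and (3), each sweep enters at least $0.2\,x(F)$ edges of $F$ at fresh slots, in expectation. The expected total over all sweeps is at least
$$0.2\,x(F)\,P/u\ge\delta^4\rho\,x(F)^2/(160d).\tag{4}$$

*Multiplicities.* Outside negligible events, each slot is fresh in $\mathcal O(\Lambda)$ phases. Now fix a phase and an edge $(s,a)$. Between two entries of this edge, some sweep must move $a$ backward or take it from unused to used. In the first case, $a$ begins or ends that sweep in a slot of $S_0$, because slots are updated in increasing order. In the second case, it begins the sweep in $U$.

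Given the past, $a$ begins a sweep in the buffer with probability at most $u$. The final triple $(V,S_0,U)$ of a sweep has the same law as the initial one, and later sweeps depend on it only through $V$. So, given the final $V$ and all later sweeps, $a$ ends the sweep in the buffer with probability at most $u$. Both counts are thus dominated by $\mathrm{Bin}(\lceil1/u\rceil,u)$.

Outside negligible events, each edge is therefore entered $\mathcal O(\Lambda)$ times per phase and counted $\mathcal O(\Lambda^2)$ times in (4). This gives the claimed number of distinct edges.

*Playing the chain.* We join the matchings before and after each refresh or sweep by Lemma 3(a). Both have mean $x$, so each intermediate matching has error at most $10$ times the probability of a backward move.

For a refresh we can take $j=\mathcal O(\Lambda(1+d/P))$, and a backward move has probability at most $\min\{1,2d/P\}$. In a sweep at most $2|S_0|$ arms move backward. So we can take $j=\mathcal O(\Lambda^2(1+ud/P))$, and a backward move has probability at most $\min\{1,ud/P\}$. There are $P$ refreshes and at most $2P/u\le r\le K$ sweeps. The total length is $\mathcal O(\Lambda^2K)$ and the total error is $\mathcal O(\Lambda^2d)$. ■

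**Theorem 6** *For every $x\in\mathcal X^\circ$ there is a tour with $\sum_ew_e(x)/\pi_e=\mathcal O(\Lambda^{14}d)$.*

**Proof** Take one tour from Lemma 5 for every regular set whose parameters are powers of two. Mixtures of tours are tours. Let $\pi$ minimize $\sum_ew_e/\pi_e$ over these mixtures, and let $\mathcal V$ be the minimum. Singletons are regular, so $\mathcal V\le(KT)^{\mathcal O(1)}$ and hence $\pi_e\ge(KT)^{-\mathcal O(1)}$ for all $e$. By first-order optimality, each of our tours $\pi'$ satisfies $\sum_ew_e\pi'_e/\pi_e^2\le\mathcal V$.

Partition the edges by the dyadic scales of $x_e$, $\rho_e$ and $\pi_e$. Split each class further by the dyadic scale of its number of edges at a slot. This gives $\mathcal O(\Lambda^4)$ regular sets. One of them, say $F$ with $p\le\pi_e<2p$, satisfies $|F|\rho\theta^2/p=\Omega(\mathcal V/\Lambda^4)$. Its tour $\pi'$ gives
$$\mathcal V\ge\frac{\rho\theta^2}{4p^2}\sum_{e\in F}\pi'_e=\Omega\Big(\frac{(|F|\rho\theta^2/p)^2}{\Lambda^6d}\Big)=\Omega\Big(\frac{\mathcal V^2}{\Lambda^{14}d}\Big).\qquad■$$

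## 5. Upper Bound via Mirror Descent over Tours

We need a regularizer whose local norm has the weights $w_e(x)$. Let $\theta$ range over the numbers $2^{-j}$ with $0\le j\le\log_2(KT)$, and define
$$\Psi(x)=-\sum_{s,\theta}\ln r_{s,\theta}(x),\qquad r_{s,\theta}(x)=\sum_a\big(1-\exp(-x_{sa}/\theta)\big).$$
Each $r_{s,\theta}$ is concave and lies in $[\frac12,K]$ on $\mathcal X$. So $\Psi$ is convex, with range $\mathcal O(\Lambda^2d)$.

By $-\ln v\ge1-v$, the Bregman divergence of $-\ln r_{s,\theta}$ at $x$ is at least that of $-r_{s,\theta}$ divided by $r_{s,\theta}(x)$. The latter divergence is a sum of nonnegative terms, one for each edge at $s$. For each edge $e$, keep only the scale with $x_e\le\theta<2x_e$. Its term is at least $(x_e-y_e)_+^2/(22x_e^2)$, and $r_{s,\theta}(x)\le\rho_e$. Therefore
$$D_\Psi(y,x)\ge\frac1{22}\sum_e\frac{(x_e-y_e)_+^2}{w_e(x)}\qquad\text{for }x,y\in\mathcal X^\circ.\tag{5}$$

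The algorithm plays one tour per batch of $B$ periods. The transitions between tours are placed at random, so that the adversary cannot hide losses in them.

---

**Algorithm 1** Mirror descent over tours

**Input:** batch length $B$, learning rate $\eta$.

Draw independent fair bits $\xi_0,\xi_1,\dots$ and let $x_0=x_1\in\arg\min_{\mathcal X^\circ}\Psi$. For $b=1,2,\dots$:

1. Draw the tour of Theorem 6 for $x_b$, with inclusion probabilities $\pi_e$. Schedule it in batch $b$ after a uniformly random cyclic shift.
2. Join it to the next tour by Lemma 3(a) with $j=d$. The transition overwrites the end of batch $b$ if $\xi_b=0$, and the beginning of batch $b+1$ if $\xi_b=1$.
3. Initialize $\widehat L_b=0$. If $(\xi_{b-1},\xi_b)=(0,1)$, the whole tour was played. In this case set $\widehat L_b(e)=4B\,\ell_{n(e)}(e)/\pi_e$ for every edge $e$ of the tour. Here $n(e)$ is the period to which the shift sends the first occurrence of $e$ in the unshifted tour.
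4. Let $x_{b+1}=\arg\min_{y\in\mathcal X^\circ}\ \eta\langle\widehat L_b,y\rangle+D_\Psi(y,x_b)$.

---

If $\xi_b=0$, then $\widehat L_b=0$ and $x_{b+1}=x_b$. So the next tour can be drawn in time for step 2.

**Theorem 7** *For all $2\le d<K$ and $T\ge d$, Algorithm 1 with suitable $B$ and $\eta$ satisfies*
$$R_T=\widetilde{\mathcal O}\big(d^{1/3}T^{2/3}+\sqrt{dKT}\big).$$
*For $T\ge dK$, this is the minimax regret under bandit feedback up to logarithmic factors.*

**Proof** Let $B=\lceil\max\{C_1\Lambda^2K,N^{1/3}\}\rceil$ and $\eta=1/\sqrt{NB}$. If $B>N$, the bound $R_T\le T$ suffices, so assume $B\le N$. Let $L_b$ be the sum of the loss matrices in batch $b$.

The point $x_{b-1}$ is independent of $(\xi_{b-1},\xi_b)$, and $x_b=x_{b-1}$ whenever $\xi_{b-1}=0$. Moreover, $n(e)$ is uniform in the batch given the unshifted tour. Put $h_b^2=\sum_ew_e(x_b)\widehat L_b(e)^2$. For each fixed $y\in\mathcal X^\circ$, these facts and Theorem 6 give
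$$\mathbb E\langle\widehat L_b,x_b-y\rangle=\mathbb E\langle L_b,x_{b-1}-y\rangle,\qquad\mathbb Eh_b^2=\widetilde{\mathcal O}(dB^2).$$

Let $v_b^2=\sum_e(x_{b,e}-x_{b+1,e})_+^2/w_e(x_b)$. By (5), the definition of $x_{b+1}$, and $\widehat L_b\ge0$,
$$v_b^2/22\le D_\Psi(x_{b+1},x_b)\le\eta\langle\widehat L_b,x_b-x_{b+1}\rangle\le\eta h_bv_b .$$
Thus $\langle\widehat L_b,x_b-x_{b+1}\rangle\le22\eta h_b^2$. The two points have equal mass and $\sum_ew_e\le d$, so also
$$\|x_b-x_{b+1}\|_1\le2\sqrt d\,v_b\le44\eta\sqrt d\,h_b .$$
The standard mirror descent inequality now yields
$$\mathbb E\sum_b\langle L_b,x_{b-1}-y\rangle\le\frac{\Psi(y)-\Psi(x_1)}\eta+22\eta\sum_b\mathbb Eh_b^2=\widetilde{\mathcal O}(d/\eta+\eta dNB).$$

It remains to compare $x_{b-1}$ with what is played. Condition on all the bits. Given $x_b$, each matching of the shifted tour has mean within $C_1\Lambda^2d/B\le1$ of $x_b$ in $\ell_1$ norm. Each of the $\mathcal O(d)$ transition periods in batch $b$ has mean within $\mathcal O(1)$ of a convex combination of the means of $x_{b-1}$ and $x_b$. So the expected loss in batch $b$ is at most
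$$\mathbb E\langle L_b,x_{b-1}\rangle+B\,\mathbb E\|x_b-x_{b-1}\|_1+\widetilde{\mathcal O}(d)\le\mathbb E\langle L_b,x_{b-1}\rangle+\widetilde{\mathcal O}(\eta dB^2+d).$$
Restricting the comparator to $\mathcal X^\circ$ costs at most $1$. Hence
$$R_T=\widetilde{\mathcal O}\big(d\sqrt{NB}+dN/B\big)=\widetilde{\mathcal O}\big(d\sqrt{NK}+dN^{2/3}\big).$$
Since $N\le2T/d$, this is the stated bound. Theorem 1 gives optimality. ■

## 6. Discussion: Where Spare Arms Matter

Under bandit feedback, the time needed to rearrange a schedule is dominated by the time needed to learn it. With full information it becomes visible, as Theorem 2 shows. The next result says that it only has to be paid once, up to logarithmic factors.

**Theorem 8** *For all $2\le d<K$ and $T\ge d$, there is a polynomial-time algorithm with full information that satisfies*
$$R_T=\widetilde{\mathcal O}\big(\sqrt{dT}+\min\{T,d^2/(K-d)\}\big).$$
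*This is the minimax regret under full information up to logarithmic factors.*

The algorithm changes its base matching rarely, so the base lags behind the regularized leader. It corrects for the lag by occasional excursions toward extrapolated targets. A short excursion turns back before reaching its target, so it can react faster than a full transition. The proof is in Appendix B.3.

## 7. Conclusion

Theorems 7 and 8 determine the dependence of the minimax regret on $K$, $d$ and $T$, up to logarithmic factors that we have not optimized. We leave open a polynomial-time implementation of Algorithm 1. It would also be interesting to treat arm-dependent blocking times, where periodic policies are no longer matchings.

## Appendix A. Additional Related Work

Bishop et al. (2020) study approximate regret when rewards and blocking times are both adversarial. Hosseini et al. (2026) study linear bandits under sliding-window constraints. Dong and Tan (2024) analyze combinatorial bandits with switching costs, in which every change of a component is charged. Our rate is closer in form to the $\widetilde\Theta(T^{2/3}+\sqrt{KT})$ regret of a single player paying movement costs on an interval (Koren et al., 2017). In our setting the movements of different arms are coupled through the matching.

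Lemma 4 combines several known techniques. The monotonicity in Lemma 9 is a lower bound of Bethe type (see Lelarge, 2017), and the concavity is a form of entropic independence (Anari et al., 2022). Revealing edges in random order follows Radhakrishnan (1997) and Cuckler and Kahn (2009). Removing correlations by conditioning on a random sample is the pinning technique of Montanari (2008) and Raghavendra and Tan (2012).

Entropic regularization over matchings goes back to Helmbold and Warmuth (2009). Choosing a random scale for our excursions resembles randomized multilevel estimation (Rhee and Glynn, 2015). Gan (2026) also uses temporary detours to cancel correlations caused by batching, in bandits with switching costs.

## Appendix B. Omitted Proofs

### B.1. Proof of Lemma 3

*Local changes.* Two matchings that differ in $m$ slots can be joined in $2\lceil m/(K-d)\rceil$ steps that change only those slots. To see this, take at most $K-d$ incorrect slots, and let $A$ be their target arms. First replace every arm of $A$ that is in use by an unused arm outside $A$. If $i$ arms need replacing, there are $K-d-(|A|-i)\ge i$ candidates. Then give the chosen slots their targets. Both steps only bring in unused arms, so they are feasible in both directions.

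*Hybrids.* Draw an arc $s\to s'$ if $s\ne s'$ and $V(s)=V'(s')$. The components are paths, possibly of one slot, and cycles. Arrange the slots on a circle so that each component is consecutive and follows its arcs. Start each cycle just after one of its backward arcs.

For a circular interval $I$, let $V^I$ equal $V'$ on $I$ and $V$ elsewhere. An arm repeated in $V^I$ corresponds to an arc entering $I$. Such an arc either enters the first slot of $I$, or closes the cycle that contains the last slot of $I$. So $V^I$ becomes a matching after at most two slots of $I$ are changed.

*Part (b).* Choose a uniformly random starting slot. For $0\le i\le D/16$, let $I_i$ consist of the first $\lfloor16id/D\rfloor$ slots, and repair $V^{I_i}$ as above. Consecutive repaired hybrids differ in at most $k+4\le5k$ slots. Join them by local changes in $16$ steps, repeating matchings if necessary. Each slot lies in $I_i$ with probability $|I_i|/d$, which gives the bound.

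*Part (a).* Place the components without backward arcs next to each other, as one *special* group. Cut the other components at their backward arcs into increasing runs, and make each run a group. Add empty groups until there are exactly $2j+1$. Start from a uniformly random group, and let $I_i$ be the union of the first $i$ groups. Each slot lies in $I_i$ with probability $i/(2j+1)$.

Let $U_i$ be a repair of $V^{I_{i-1}}$, so that $U_1=V$ and $U_{2j+2}=V'$. The matching $U_i$ agrees with $V$ on the $i$-th group. We obtain $U_i'$ from it in one step:

- If the group is a run, give its first slot any unused arm and its other slots their arms in $V'$.
- If the group is special, each of its arms in $V'$ is either used by $V$ inside the group or unused by $V$. There are at most $K-d$ arms of the second kind, so the repair $U_i$ can avoid them. Give the whole group its arms in $V'$.

In both cases no arm moves backward, and $U_i'$ differs from $V^{I_i}$ in at most three slots. Join $U_i'$ to $U_{i+1}$ by local changes in ten steps. These eleven matchings differ from $V^{I_i}$ in at most five slots. If there are no backward arcs, there are no runs and no repairs, so they equal $V^{I_i}$. ■

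### B.2. Proof of Lemma 4

Let $\mathcal P=\{y\ge0:y(s)\le1,\ y(a)\le1\}$ be the polytope of partial matchings. Let $\mathsf H(y)$ be the largest entropy of a random partial matching with mean $y$. With $f(v)=v\ln v$, define
$$G(y)=\mathsf H(y)+\sum_af(1-y(a)),\qquad\Gamma(y)=G(y)+\sum_sf(1-y(s))+\sum_ef(y_e)+|y| .$$

**Lemma 9** *On $\mathcal P$, the function $G$ is concave and $\Gamma$ is nondecreasing in every coordinate.*

**Proof** Both functions are continuous, so we may work in the interior. There the maximizing law has the form $Q_y(M)\propto\prod_{e\in M}\lambda_e$, and $\partial_e\mathsf H(y)=-\ln\lambda_e$. The Bregman divergence $D_{-\mathsf H}(y',y)$ equals $\mathrm{KL}(Q_{y'}\|Q_y)$ (Wainwright and Jordan, 2008, Chapters 3 and 5).

Take a partial matching $M_1$ that misses slot $s$ and a partial matching $M_2$ that misses arm $a$. The alternating path from $s$ reaches arms only through edges of $M_2$, so it avoids $a$. Exchanging $M_1$ and $M_2$ along this path is a weight-preserving injection into the pairs whose second member misses both $s$ and $a$. Hence
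$$y_{sa}=\lambda_{sa}Q_y(s,a\text{ unmatched})\ge\lambda_{sa}(1-y(s))(1-y(a)),$$
which says that $\partial_{sa}\Gamma\ge0$.

Heilmann and Lieb (1972) proved that $\sum_M\prod_{e\in M}\lambda_e\prod_{v\text{ unmatched}}\beta_v\ne0$ whenever all $\beta_v$ have positive real part. Here there are always $K-d$ more unmatched arms than unmatched slots. So multiplying the arm variables by $c\neq0$ and the slot variables by $1/c$ multiplies the sum by $c^{K-d}$. Taking $\arg c$ slightly above $-\pi/2$ shows that
$$g(\beta)=\mathbb E_{Q_y}\prod_{a\text{ unmatched}}\beta_a$$
is *stable*: it has no zeros with all $\beta_a$ in the open upper half-plane.

A stable polynomial with nonnegative coefficients has a stable homogenization (Borcea et al., 2009, Theorem 4.5), and is therefore log-concave on the positive orthant (Gårding, 1959). With $p_a=1-y(a)$, this gives $\ln g(\beta)\le\sum_ap_a(\beta_a-1)$. Put $p_a'=1-y'(a)$ and $\beta_a=p'_a/p_a$. The variational formula for relative entropy yields
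$$\mathrm{KL}(Q_{y'}\|Q_y)\ge\sum_a\big(p'_a\ln(p'_a/p_a)-p'_a+p_a\big).$$
The right side is the Bregman divergence of $\sum_af(1-y(a))$. Hence $G$ is concave. ■

We now prove Lemma 4. We show that the hidden edges have so much entropy that $W$ reveals little about them beyond which arms are available. Let $\omega=\delta|z|/d$, $\sigma_a=1-x(a)$ and $\bar\delta=\delta\ln(KT/\delta)$. Note that $\bar\delta\to0$ uniformly as $c_0\to0$.

We couple all values of $t$. *Mark* each edge $e$ of $V$ with probability $z_e/x_e$. Give each arm an independent uniform label $\tau_a\in[0,1]$ and an independent Bernoulli$(\omega)$ coin $\epsilon_a$. At level $t$, hide the marked edges whose arm has $\tau_a\le t$ and the unused arms with $\epsilon_a=1$. Let $W_t$ be the resulting list. A subscript $s,t$ denotes conditioning on $s$ being hidden at level $t$.

Let $Y_a$ indicate that $a$ lies on a marked edge. Fix $A\subseteq[K]$, to be chosen later, and put $Z=(Y_a)_{a\in A}$ and $\zeta_a=\mathbb E[Y_a\mid Z]$.

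*Step 1: a lower bound on the hidden entropy.* Since $H(V)=\mathsf H(x)$,
$$H(V,W_1)=\mathsf H(x)+\sum_e\big[f(x_e)-f(z_e)-f(x_e-z_e)\big]+\sum_a\big[f(\sigma_a)-f(\omega\sigma_a)-f(\sigma_a-\omega\sigma_a)\big].$$
The inequality $\Gamma(x)\ge\Gamma(x-z)$ turns this into
$$H(V,W_1)\ge G(x-z)+\sum_sz(s)H(\nu_s)-|z|-\sum_a\big[f(\omega\sigma_a)+f(\sigma_a-\omega\sigma_a)\big].$$

Consider any random list with edge means $y$, in which arm $a$ is listed as unused with probability $p'_a$ and is absent with probability $p_a$. By the chain rule and subadditivity, its entropy is at most $G(y)-\sum_a[f(p_a)+f(p'_a)]$. Given $Z$, arm $a$ is absent from $W_1$ with probability $\upsilon_a+\zeta_a$, where $\upsilon_a=\omega\,\mathbb P(a\text{ unused}\mid Z)$. Concavity of $G$ and of $-f$ gives
$$H(W_1\mid Z)\le G(x-z)-\sum_a\big[\mathbb Ef(\upsilon_a+\zeta_a)+f(\sigma_a-\omega\sigma_a)\big].$$
The variable $Z$ is a function of $(V,W_1)$, and $f(\omega\sigma_a)\le\mathbb Ef(\upsilon_a)$. Subtracting, we obtain
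$$H(V\mid W_1,Z)\ge\sum_sz(s)H(\nu_s)+\sum_a\mathbb E\int_0^{\zeta_a}\ln(\upsilon_a+v)\,dv-H(Z).$$

We have $\omega-\upsilon_a\ge0$ and $\mathbb E[\omega-\upsilon_a]=\omega x(a)$. By Jensen's inequality, replacing $\upsilon_a$ by $\omega$ increases the right side by at most
$$\sum_a\int_0^1\ln\big(1+\omega x(a)/v\big)\,dv=\mathcal O(\bar\delta|z|).$$
After this replacement, the middle sum equals
$$\int_0^1\sum_a\mathbb E\big[Y_a\ln(\omega+t\zeta_a)\big]dt=\int_0^1\sum_sz(s)\,\mathbb E_{s,t}\ln(\omega+t\zeta_{V(s)})\,dt .$$

*Step 2: the chain rule.* The slot labels $\tau_{V(s)}$ are i.i.d. and independent of $(V,W_1)$. Reveal the marked edges in decreasing order of label. When a slot with label $t$ is reached, $W_t$ is known. Hence
$$H(V\mid W_1,Z)\le\int_0^1\sum_sz(s)\,H_{s,t}(V(s)\mid W_t,Z)\,dt .$$
Together with Step 1, this bounds the mutual information:
$$\int_0^1\sum_sz(s)\Big[I_{s,t}(V(s);W_t,Z)+\mathbb E_{s,t}\ln(\omega+t\zeta_{V(s)})\Big]dt\le H(Z)+\mathcal O(\bar\delta|z|).\tag{6}$$

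*Step 3: a test function.* Fix $t$, and draw $V'$ given $W_t$. Let $J_s=V'(s)$ if $s$ is hidden and $J_s=0$ otherwise. Take an event $E\subseteq[K]^2$ whose probability under the joint law exceeds its probability under $\nu_s\otimes\nu_s$ by $\Delta_s(t)$. Put
$$\psi_s(a,b)=\mathbf 1_E(a,b)-\sum_{a'}\nu_s(a')\mathbf 1_E(a',b).$$
Then $|\psi_s|\le1$, $\sum_a\nu_s(a)\psi_s(a,b)=0$, and $\mathbb E_{s,t}\psi_s(V(s),J_s)=\Delta_s(t)$. Let $\varepsilon=1/400$, and define
$$\varphi_s(a)=\frac{1+\varepsilon\psi_s(a,J_s)}{\omega+t\zeta_a},\qquad\kappa_{sa}=\nu_s(a)\varphi_s(a),\qquad X_a=\max\{\epsilon_a,\,Y_a\mathbf 1\{\tau_a\le t\}\},$$
with $\kappa_{sa}=0$ when $J_s=0$. Every arm absent from $W_t$ has $X_a=1$, and $V(s)$ is absent when $s$ is hidden.

For any nonnegative test function $\varphi$, mutual information is at least $\mathbb E\ln\varphi+1-\mathbb E'\varphi$, where $\mathbb E'$ uses the product of the marginals. Appending $J_s$ to $(W_t,Z)$ does not change the information about $V(s)$. Apply the bound to $\varphi_s(a)\mathbf 1\{a\text{ absent from }W_t\}$, and use $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$. Substituting in (6) gives
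$$\varepsilon\int_0^1\sum_sz(s)(\Delta_s(t)-\varepsilon)\,dt\le H(Z)+\mathcal O(\bar\delta|z|)+\int_0^1\Big(\frac1t\sum_{s,a}\mathbb E[\kappa_{sa}X_a]-|z|\Big)dt.\tag{7}$$

The coefficient $\kappa_{sa}$ is a function of $(J_s,Z)$, and (1) gives $\kappa_{sa}\le2\delta^3$. Also $\mathbb E[X_a\mid Z]\le\omega+t\zeta_a$. Compare the laws of $X_a$ given $(J_s,Z)$ and given $Z$, using the variational formula with the function $\kappa_{sa}X_a/(2\delta^2)\in[0,\delta]$. Since $\exp(v)-1\le(1+\delta)v$ on this interval,
$$\mathbb E[\kappa_{sa}X_a]\le(1+\delta)\,\mathbb E[\kappa_{sa}(\omega+t\zeta_a)]+2\delta^2I(J_s;X_a\mid Z).$$
The first terms on the right sum to $(1+\delta)t|z|$. So the last integral in (7) is at most
$$\delta|z|+2\delta^2\int_0^1\frac1t\sum_{s,a}I(J_s;X_a\mid Z)\,dt.\tag{8}$$

*Step 4: the choice of $A$.* Draw $\xi$ uniformly from $[0,\delta]$, and include each arm in $A$ independently with probability $\xi$. Then $\mathbb E_AH(Z)\le\delta\sum_aH(Y_a)=\mathcal O(\bar\delta|z|)$.

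The expectation of $I(J_s;Y_A)$ given $\xi$ lies in $[0,H(J_s)]$. Its derivative in $\xi$ is the expectation of $\sum_aI(J_s;Y_a\mid Y_{A\setminus\{a\}})$. Therefore
$$\mathbb E_A\sum_aI(J_s;Y_a\mid Z)\le H(J_s)/\delta .$$
The pairs $(\tau_a,\epsilon_a)$ are independent of each other and of $Y=(Y_a)_a$. It follows that
$$I(J_s;X_a\mid Z)\le I(J_s;Y_a\mid Z)+I(J_s,Y;\tau_a,\epsilon_a),\qquad\sum_aI(J_s,Y;\tau_a,\epsilon_a)\le H(J_s).$$
Finally, $H(J_s)\le tz(s)\big(1+\ln\frac{K}{tz(s)}\big)$. So the average of (8) over $A$ is $\mathcal O(\bar\delta|z|)$.

The left side of (7) does not depend on $A$. Averaging (7) gives, for small enough $c_0$,
$$\int_0^1\sum_sz(s)\Delta_s(t)\,dt\le|z|/400+\mathcal O(\bar\delta|z|)\le|z|/200 .$$
Hence some $t\in[\frac12,1]$ has the required property. ■

### B.3. Proof of Theorem 8

Let $k$ and $D$ be as in Lemma 3(b). Let $B=2^J$ be the least power of two with $B\ge\max\{4D,JD,\sqrt N\}$. Set $\ell_n=0$ for all integers $n\notin[0,N)$.

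*The regularized leader.* Append to each $x\in\mathcal X$ the slack coordinates $1-x(a)$, which have zero loss. Sums over coordinates below include them. Let $x_n$ minimize
$$\Phi_n(x)=\sum_{i<n}\langle\ell_i,x\rangle+\frac1\eta\sum_ex_e\ln x_e$$
over $\mathcal X$. Write $\mathsf h(x,y)=\sum_e(\sqrt{x_e}-\sqrt{y_e})^2$ and $E(m,n)=\Phi_n(x_m)-\Phi_n(x_n)$. First-order optimality bounds $\eta E(m,n)$ from below by the relative entropy of $x_m$ from $x_n$, so
$$\mathsf h(x_m,x_n)\le\eta E(m,n).$$

A polynomial $P=\sum_iP_iz^i$ acts on sequences by $(Px)_n=\sum_iP_ix_{n-i}$. Let $U_b=(1+z+\dots+z^{b-1})/b$. Telescoping gives
$$\sum_n\langle\ell_n,(U_bx)_n\rangle=\Phi_N(x_N)-\Phi_0(x_0)+Q_b,\qquad Q_b=\frac1b\sum_mE(m,m+b).$$
Since $E(n,n+1)\le\langle\ell_n,x_n-x_{n+1}\rangle\le2\sqrt{d\,\eta E(n,n+1)}$, we have $Q_1\le4\eta dN$.

Put $\bar U=\frac1{J+1}\sum_{j=0}^JU_{2^j}$, $\mathcal Q=\sum_{j=0}^JQ_{2^j}$ and $\hat x=2x-\bar Ux$. The entropy has range $\mathcal O(d\ln K)$, so
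$$\sum_n\langle\ell_n,\hat x_n\rangle\le\min_{V}\sum_n\langle\ell_n,V\rangle+\mathcal O\Big(\frac{d\ln K}\eta+\eta dN\Big)-\frac{\mathcal Q}{J+1}.\tag{9}$$
The negative term will pay for projecting extrapolated points onto $\mathcal X$.

*Two estimates.* Any lag $0\le i\le4B$ is a sum of powers $2^j\le\min\{i,B\}$, each used at most four times. Also $\sum_n\mathsf h(x_n,x_{n+2^j})\le\eta2^jQ_{2^j}$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_n\mathsf h(x_n,x_{n+i})=\mathcal O(\eta i\mathcal Q).\tag{10}$$

Next, let $y$ have unit row sums and total negative mass $\nu$, counting slack coordinates. Zero its negative entries, scale down overloaded rows and columns, and refill the rows, as in Altschuler et al. (2017). This gives a point of $\mathcal X$ whose edge coordinates are within $\ell_1$ distance $5\nu$ of those of $y$. For $p,q,q',\vartheta\ge0$,
$$\vartheta(q'-q)\le\tfrac12q'+2\vartheta^2(\sqrt{q'}-\sqrt q)^2,\qquad\tfrac12q'\le p+(\sqrt p-\sqrt{q'})^2 .$$
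Therefore, for $x,y,y'\in\mathcal X$,
$$\operatorname{dist}_1\big(x+\vartheta(y-y'),\mathcal X\big)\le10\vartheta^2\mathsf h(y,y')+5\,\mathsf h(x,y').\tag{11}$$

*Decomposition into scales.* For a power of two $c\le B$, let $c'=\min\{c,D\}$ and $P_c=U_cU_{c'}$. For $0\le i\le c+c'-2$, the coefficient of $z^i$ in $cc'P_c$ is
$$\iota_c(i)=\min\{i+1,\ c',\ c+c'-1-i\}.$$
We have $P_1=1$ and $P_{2c}=P_cG_c$, where $G_c=((1+z^c)/2)^2$ for $c<D$ and $G_c=(1+z^c)/2$ otherwise. Hence
$$\hat x=P_B\hat x+\sum_{c<B}P_cv^c,\qquad v^c=(1-G_c)\hat x.\tag{12}$$

*The algorithm.* Let $\Pi$ denote an $\ell_1$ projection onto $\mathcal X$. Divide the integers into epochs of $B$ periods with a uniformly random offset. Periods before $0$ are simulated. At the start $m$ of an epoch, draw a *base* matching with mean $\Pi\hat x_m$. Move to it from the previous base in $D$ periods by Lemma 3(b).

Once and for all, select a scale $c\le B/2$ with probability $\max\{c,D\}/(2B)$, or no scale with the remaining probability. These probabilities sum to at most one because $B\ge JD$. If $c$ is selected, start an *excursion* in every epoch at the periods
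$$n=m+B/4+2cj,\qquad0\le j<\lceil B/(4c)\rceil .$$
Let $p_c$ be the probability that an excursion of scale $c$ starts in a given period. Then $p_c=\Theta(D/(Bc'))$. Set $\vartheta_c=D/(p_ccc')=\Theta(B/c)$.

The excursion draws a target with mean $\Pi(\hat x_m+\vartheta_cv^c_n)$ and a path $V_0,\dots,V_D$ from the base to the target by Lemma 3(b). It plays $V_{\iota_c(i)}$ in period $n+i$ and then returns to the base. Excursions and changes of base do not overlap, so the resulting sequence is feasible. All choices use only past losses.

*The regret.* Suppose first that there were no projections and that all paths interpolated exactly. The base drawn at $m$ would contribute $\hat x_m$ with weights given by the coefficients of $BP_B$. An excursion would add $\vartheta_cv^c_n$ with weights given by the coefficients of $(cc'/D)P_c$. By (12) and the choice of $\vartheta_c$, the expected play would be exactly $\hat x$. We now bound the two errors.

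A period lies strictly inside a path with probability at most $D/B+\sum_c2c'p_c=\mathcal O(JD/B)$. Each such period contributes $\mathcal O(k)$, for a total of $\mathcal O(JdN/B)$.

For the projections, draw independent lags $i<B$ and $i'\le2c$ according to the coefficients of $\bar U$ and $G_c$. Then $\hat x_m+\vartheta_cv_n^c$ is the expected average of the three points
$$x_m+3(x_m-x_{m-i}),\qquad x_m+6\vartheta_c(x_n-x_{n-i'}),\qquad x_m+3\vartheta_c(x_{n-i-i'}-x_{n-i}).$$
Fix $n-m\in[0,B)$ and sum over $n$. By convexity, (10) and (11),
$$\sum_n\operatorname{dist}_1(\hat x_m+\vartheta_cv^c_n,\mathcal X)=\mathcal O\big(\eta\mathcal Q(\vartheta_c^2c+B)\big).$$
An excursion has total weight $cc'/D$. So these sums, averaged over the possible values of $n-m$, enter the expected loss with the factor $p_ccc'/D=1/\vartheta_c$. Each scale therefore costs $\mathcal O(\eta B\mathcal Q)$. In the same way, the bases cost $\sum_m\operatorname{dist}_1(\hat x_m,\mathcal X)=\mathcal O(\eta B\mathcal Q)$.

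Take $\eta=c_1/((J+1)^2B)$ for a small constant $c_1$. The projection errors then total at most $\mathcal Q/(J+1)$, and (9) gives
$$R_T=\mathcal O\big(dJ^2B\ln K+JdN/B\big)=\widetilde{\mathcal O}\big(\sqrt{dT}+d^2/k\big).$$
Since $R_T\le T$ and $d\le\sqrt{dT}$, the stated bound follows. Theorem 2 gives optimality.

Each period requires one convex program and at most one projection and one decomposition of a point of $\mathcal X$ into matchings. An error in the $x_n$ is amplified by a factor $\mathcal O(B)$ in the extrapolated points, so inverse-polynomial accuracy suffices. The algorithm therefore runs in time polynomial in $K$ and $T$. ■
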